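# MEM and Bayesian solutions of generalized moment problems under arbitrary exchangeable default models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Csiszár, Gamboa and Gassiat described the limits of Maximum Entropy on the Mean (MEM) and Bayesian reconstructions of a measure from finitely many moments when the pixel amplitudes are exchangeable. They required a compact family of component distributions with common support endpoints and finite, jointly continuous moment generating functions. We replace these requirements by conditions on the limiting minimization problem alone. Every exchangeable default model satisfies a weak large deviations principle, whose rate function is a minimum of divergences over a canonical compact family of convex functions. Under a boundedness condition and an interiority condition, neither of which can be dropped, the posterior concentrates exponentially fast on the minimizers. Under a constraint qualification, all asymptotically optimal MEM sequences are relatively compact if and only if the convexified problem has a nonempty bounded set of minimizers, and this set is then exactly the set of their limits. If in addition the minimum is positive, MEM converges for generic moment functions.

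**Keywords**

Maximum entropy on the mean, exchangeability, moment problems, epi-convergence, large deviations.

## I. Introduction

Consider the problem of reconstructing a finite signed measure $G$ on a compact metric space $V$ from the information

$$\int\varphi\,dG\in\mathcal K,\tag{I.1}$$

where $\varphi:V\to\mathbb R^k$ is continuous and $\mathcal K\subset\mathbb R^k$ is closed and convex. In the stochastic approach [5], [9], one chooses pixels $t_1,t_2,\dots$ in $V$, gives them random amplitudes $Y_1,Y_2,\dots$, and sets

$$\nu_n=\frac1n\sum_{i=1}^nY_i\delta_{t_i},\qquad P_n=\frac1n\sum_{i=1}^n\delta_{t_i}.\tag{I.2}$$

The pixels are such that $P_n$ tends to a reference probability measure (p.m.) $P$ of full support. The law $F_n$ of $(Y_1,\dots,Y_n)$ is called the default model. The Bayesian method conditions $\nu_n$ on (I.1). MEM takes the expectation of $\nu_n$ under the law closest to $F_n$ in I-divergence, among the laws for which that expectation satisfies (I.1).

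Csiszár, Gamboa and Gassiat [4] treated exchangeable default models,

$$F_n=\int_\Theta F_\vartheta^{\otimes n}\,d\mu(\vartheta).\tag{I.3}$$

Let $\psi_\vartheta$ be the logarithmic moment generating function of $F_\vartheta$, and let $\gamma_\vartheta$ be its convex conjugate. Theorems IV.1 and IV.2 of [4] show, under a constraint qualification, that the Bayesian method minimizes the least of the $\gamma_\vartheta$-divergences from $P$ when $\operatorname{Int}\mathcal K\ne\emptyset$, and that MEM minimizes the convexification of this functional when $\mathcal K$ is a point. Both theorems assume:

**(H3)** $\Theta$ is compact metric, $\mu$ has full support, the supports of all the $F_\vartheta$ have the same endpoints $a_F<b_F$, and $\psi_\vartheta(\tau)$ is finite and continuous on $\mathbb R\times\Theta$.

This hypothesis excludes Burg entropy, as pointed out in [4]. It also excludes Poisson amplitudes with a gamma prior, Gaussian amplitudes with a Gaussian prior on the mean, and Dirichlet process priors.

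For i.i.d. amplitudes with some exponential moment, Najim [13] later proved the large deviations principle (L.D.P.) for $\nu_n$ without steepness. Gozlan [10] treated thin constraints, also for i.i.d. amplitudes. The L.D.P. for mixtures of Dinwoodie and Zabell [7], on which [4] relies, requires exponential continuity of the components. Biggins [1] extended it to varying mixing measures, and Chen [2] gave results under moment conditions instead. Wu [18] characterized the L.D.P. for empirical measures of exchangeable sequences, and Polson and Zantedeschi [14] study their conditioning on a finite alphabet. For MEM in a fixed finite dimension, see [17]. We know of no extension of the two theorems of [4] to general mixtures.

In this paper (I.3) is arbitrary. In Section II we regard $\gamma_\vartheta$ as a random point of the compact space of nonnegative closed convex functions, and use the support $\Gamma$ of its law as the parameter set. This gives a weak L.D.P. with no moment, continuity or compactness assumption on the model.

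Section III contains the Bayesian and MEM theorems. Their hypotheses concern the limiting problem and follow from those of [4]. The conclusions are also stronger. MEM is treated for general $\mathcal K$, with a necessary and sufficient condition for compactness, and it is shown to converge for generic $\varphi$ when that condition holds and the minimum is positive. Section IV gives examples. One of them shows that the functional of [4] can give the wrong answer without (H3). The proofs are in the Appendices.

As an illustration, let $V=\{1,\dots,l\}$ and $P=(p_1,\dots,p_l)$, so that (I.1) reads $\boldsymbol{\Phi g}\in\mathcal K$ for a matrix $\boldsymbol\Phi$. Suppose that one row of $\boldsymbol\Phi$ is strictly positive, that $\mathcal K$ is compact and excludes $0$, and that $\boldsymbol{\Phi g}\in\operatorname{Int}\mathcal K$ for some strictly positive $\boldsymbol g$. Let the amplitudes be exponential, with any prior of full support on their common mean. Then the posterior concentrates on the feasible minimizers of the scale-free Burg criterion

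$$\log\sum_ig_i-\sum_ip_i\log\frac{g_i}{p_i}.$$

## II. The criteria attached to an exchangeable default model

The following is assumed throughout.

**(H0)** $V$ is compact metric, $P$ has full support, $P_n\to P$, $\varphi$ is continuous, and $\mathcal K$ is nonempty, closed and convex. In (I.3), $(\Theta,\mu)$ is any probability space and $(F_\vartheta)$ is any measurable family of p.m.'s on $\mathbb R$.

The space $\mathcal M(V)$ of finite signed measures carries the weak topology induced by $C(V)$. Boundedness refers to the total variation norm $\|G\|$. It is equivalent to relative compactness, and bounded sets are metrizable. A sequence *accumulates in* a set if it is bounded and all its subsequential limits lie in that set. We write

$$d(G)=\operatorname{dist}\Big(\int\varphi\,dG,\mathcal K\Big),\qquad S=\{G:d(G)=0\}.$$

The function $d$ is convex and continuous.

### A. Deterministic formulation

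Let $\mathcal C$ be the set of convex, lower semicontinuous (l.s.c.) functions $\gamma:\mathbb R\to[0,\infty]$, including $\gamma\equiv\infty$. We equip it with epi-convergence: $\gamma_j\to\gamma$ if, for every $y$, $\liminf\gamma_j(y_j)\ge\gamma(y)$ for all sequences $y_j\to y$, and $\gamma_j(y_j)\to\gamma(y)$ for some such sequence. We use the following facts from [16, 7.4, 7.6, 7.17, 7.58, 11.34].

- The space $\mathcal C$ is compact and metrizable.
- Proper l.s.c. convex functions epi-converge to a proper limit if and only if their conjugates epi-converge to its conjugate.
- If the domain of the limit has nonempty interior, epi-convergence of convex functions is equivalent to pointwise convergence on a dense set. It then implies uniform convergence on compact subsets of that interior.
- An increasing sequence of l.s.c. functions epi-converges to its supremum.

For $\gamma\in\mathcal C$ with conjugate $\psi$, and a p.m. $R$ on $V$, define

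$$D_\gamma(G,R)=\sup_{f\in C(V)}\Big[\int f\,dG-\int\psi(f)\,dR\Big],\tag{II.1}$$

with $D_\gamma\equiv\infty$ if $\gamma\equiv\infty$. Constant functions $f$ and Young's inequality give, respectively,

$$D_\gamma(G,R)\ge\gamma(G(V)),\qquad D_\gamma(gR,R)\le\int\gamma(g)\,dR.\tag{II.2}$$

For $R=P$, (II.1) is the usual $\gamma$-divergence [15]. If $G=gP+\sigma^+-\sigma^-$ is the Lebesgue–Jordan decomposition and $a_\psi\le b_\psi$ are the endpoints of $\operatorname{dom}\psi$, then

$$D_\gamma(G,P)=\int\gamma(g)\,dP+b_\psi\sigma^+(V)-a_\psi\sigma^-(V).$$

This formula is needed only in the examples.

**Lemma II.1:** (i) $D_\gamma(G,P)$ is jointly l.s.c. on $\mathcal C\times\mathcal M(V)$.

(ii) For each open $N\subset\mathcal M(V)$, the function $\gamma\mapsto\inf_{G\in N}D_\gamma(G,P)$ is upper semicontinuous on $\mathcal C$.

The proof is in Appendix A.

### B. Stochastic interpretation

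The map $\vartheta\mapsto\gamma_\vartheta\in\mathcal C$ is measurable (see Appendix B). Let $\Gamma$ be the support of its law under $\mu$. Then $\Gamma$ is compact, and after discarding a null set we may assume that $\gamma_\vartheta\in\Gamma$ for all $\vartheta$. Define

$$\mathcal I(G)=\min_{\gamma\in\Gamma}D_\gamma(G,P).\tag{II.3}$$

By Lemma II.1(i), the minimum is attained and $\mathcal I$ is l.s.c. Since $\inf\gamma_\vartheta=-\psi_\vartheta(0)=0$, (II.2) shows that $\inf\mathcal I=0$.

Let $\tilde{\mathcal I}$ be the largest convex l.s.c. minorant of $\mathcal I$. For proper $\gamma$, the functional $f\mapsto\int\psi(f)dP$ is proper and convex, and it is l.s.c. on $C(V)$ by Fatou's lemma. Hence the Fenchel–Moreau theorem gives

$$\tilde{\mathcal I}(G)=\sup_{f\in C(V)}\Big[\int f\,dG-\Lambda(f)\Big],\qquad\Lambda(f)=\sup_{\gamma\in\Gamma,\ \gamma\not\equiv\infty}\int\psi(f)\,dP.\tag{II.4}$$

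We write $\Pr$ for probability under the default model, and $\Pr_\vartheta$ for probability when the amplitudes are i.i.d. with law $F_\vartheta$.

**Theorem II.2:** Under (H0), for every open set $N$ and every compact set $B$ in $\mathcal M(V)$,

$$\liminf_n\frac1n\log\Pr(\nu_n\in N)\ge-\inf_N\mathcal I,\qquad\limsup_n\frac1n\log\Pr(\nu_n\in B)\le-\inf_B\mathcal I.$$

The proof is in Appendix B. It compares $P_n$ with $P$ through Markov kernels close to the identity. The comparison holds for all $\gamma$ simultaneously, so no continuity in $\vartheta$ is needed.

## III. MEM with arbitrary exchangeable amplitudes

Let $m$ and $\tilde m$ be the infima of $\mathcal I$ and $\tilde{\mathcal I}$ on $S$. Let $M$ and $\tilde M$ be the corresponding sets of minimizers.

### A. Bayesian solutions

The sequence $(\nu_n)$ need not be exponentially tight, so a conditional limit theorem does not follow from Theorem II.2 by the usual argument. We use two conditions on the limiting problem.

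**(HB)** There are finite constants $b>m$ and $C$ such that $\mathcal I(G)\le b$ implies $\|G\|\le C(1+d(G))$.

**(HI)** $m=\inf\{\mathcal I(G):\int\varphi\,dG\in\operatorname{Int}\mathcal K\}$.

**Theorem III.1:** Assume (H0) and (HB). Then $M$ is nonempty and compact, and there is a sequence $\rho_n^0\to0$ of positive numbers with the following property. Let $S_n=\{G:d(G)\le\rho_n\}$, where either

- $\rho_n=0$ and (HI) holds, or
- $\rho_n\ge\rho_n^0$ and $\rho_n\to0$.

(i) There is $r<\infty$ such that, for every open $O\supset M$,

$$\limsup_n\frac1n\log\Pr\big(\nu_n\notin O\ \text{ or }\ \|\nu_n\|>r\ \big|\ \nu_n\in S_n\big)<0.\tag{III.1}$$

(ii) Suppose in addition that $E|Y_1|<\infty$, or that $\|\nu_n\|$ is a.s. bounded by one constant on the events $\{\nu_n\in S_n\}$. Then $G_n^{Bay}=E[\nu_n\mid\nu_n\in S_n]$ exists for large $n$ and accumulates in the closed convex hull of $M$.

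The second choice of $\rho_n$ covers exact data $\mathcal K=\{c\}$. No rate is claimed for $\rho_n^0$. The proof is in Appendix C.

### B. MEM solutions

For a p.m. $Q$ on $\mathbb R^n$ with integrable coordinates, write $G(Q)=E_Q\nu_n$. Only such $Q$ are considered. Put

$$\Delta_n=\inf\{D(Q\|F_n):G(Q)\in S\}.$$

In the present generality this infimum need not be attained. We therefore call $G_n=G(Q_n)$, defined for large $n$, an *MEM sequence* if

$$G_n\in S,\qquad D(Q_n\|F_n)\le\Delta_n+o(n).\tag{III.2}$$

The estimates $G_n^{MEM}$ of [4], obtained from exact minimizers, form such a sequence whenever they exist. Our constraint qualification is:

**(HQ)** $\mathcal K$ meets the interior of $\{\int\varphi\,dG:\tilde{\mathcal I}(G)<\infty\}$.

**Theorem III.2:** Assume (H0) and (HQ). Then $\Delta_n<\infty$ for large $n$, and every subsequential limit of an MEM sequence belongs to $\tilde M$. Moreover, the following are equivalent:

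(a) $\tilde M$ is nonempty and bounded;

(b) every MEM sequence is relatively compact.

When they hold, $\Delta_n/n\to\tilde m$, every MEM sequence accumulates in $\tilde M$, and every element of $\tilde M$ is the limit of an MEM sequence.

It is remarked in [4] that a unique minimizer is less to be expected for exchangeable amplitudes than for i.i.d. ones. For MEM, uniqueness is nevertheless typical when $\tilde m>0$.

**Theorem III.3:** Fix $V$, $P$, $\mathcal K$ and the default model as in (H0). Let $\mathcal O$ be the set of $\varphi\in C(V)^k$ for which (HQ) holds, $\tilde M$ is nonempty and bounded, and $\tilde m>0$. Then $\mathcal O$ is open in the uniform norm. For every $\varphi$ in a dense $G_\delta$ subset of $\mathcal O$, the set $\tilde M$ consists of one measure. Every MEM sequence then converges to this measure, for every choice of pixels with $P_n\to P$.

Both theorems are proved in Appendix D.

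### C. How to check the hypotheses

Each of the following conditions gives the estimate in (HB) for every $b$, even with $\tilde{\mathcal I}$ in place of $\mathcal I$. Each therefore implies (HB) if $m<\infty$, and condition (a) if $\tilde m<\infty$. Each also implies the additional assumption of Theorem III.1(ii).

**(HC)** For some $\tau>0$ and $A<\infty$, $\psi_\vartheta(\pm\tau)\le A$ for $\mu$-almost all $\vartheta$.

Indeed, the bound $\gamma_\vartheta(y)\ge\tau|y|-A$ passes to every $\gamma\in\Gamma$. Thus $\Lambda(f)\le A$ when $|f|\le\tau$, and $\tilde{\mathcal I}(G)\ge\tau\|G\|-A$.

**(HP)** The amplitudes are nonnegative, and some $\beta\in\mathbb R^k$ satisfies $\langle\beta,\varphi\rangle>0$ on $V$ and $\sup_{c\in\mathcal K}\langle\beta,c\rangle<\infty$.

Here each $\gamma\in\Gamma$ is infinite on $(-\infty,0)$. Hence $\Lambda(f)\le0$ for $f\le0$, and $\tilde{\mathcal I}$ is finite only at positive measures. For these,

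$$\|G\|\min_V\langle\beta,\varphi\rangle\le\sup_{c\in\mathcal K}\langle\beta,c\rangle+|\beta|\,d(G).$$

Condition (HP) covers the reconstruction of a positive measure whose mass is bounded by the data, with no moment assumption on the amplitudes.

*Remark:* Theorems IV.1 and IV.2 of [4] are special cases, the convex hull in the former being understood as closed. Under (H3), the map $\vartheta\mapsto\gamma_\vartheta$ is continuous, so $\Gamma=\{\gamma_\vartheta:\vartheta\in\Theta\}$ and (II.3) is the functional of [4]. Also (HC) holds.

The other assumptions in [4] are that the $\varphi_i$ are linearly independent and that some $gP\in S$ has $a_F<g<b_F$. By [4, Lemma A.1], $g$ can be chosen with values in a compact subinterval of $(a_F,b_F)$. Adding $\langle u,\varphi\rangle$ to $g$, with $u$ small, moves the moment vector over a neighborhood and keeps every $D_{\gamma_\vartheta}$ finite. This proves (HQ).

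If $\operatorname{Int}\mathcal K\ne\emptyset$, the same perturbation gives a measure $G_1$ with moments in $\operatorname{Int}\mathcal K$ and all $D_{\gamma_\vartheta}(G_1,P)$ finite. Convexity of $D_{\gamma_\vartheta}$ along the segment from a minimizer to $G_1$ then proves (HI).

## IV. Examples

### A. Criteria outside the scope of (H3)

Below, $g$ is the density of the absolutely continuous part of $G$, and $\mathcal I=\infty$ in the cases not listed. In Examples 1–3, $\mu$ is any prior of full support. The set $\Gamma$ then consists of the $\gamma_\vartheta$, the constant $\infty$ and, in Examples 1 and 2, the function equal to $0$ at $0$ and to $\infty$ elsewhere. Except for $G=0$ in those two examples, the minimum in (II.3) is attained at $\vartheta=G(V)$.

1) *I-divergence.* For Poisson amplitudes with mean $\vartheta>0$,

$$\mathcal I(G)=\tilde{\mathcal I}(G)=\int g\log\frac g{G(V)}\,dP,\qquad G=gP\ge0.$$

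2) *Burg entropy.* For exponential amplitudes with mean $\vartheta>0$, we have $\mathcal I(0)=0$ and

$$\mathcal I(G)=\log G(V)-\int\log g\,dP,\qquad G\ge0,\ G\ne0.$$

If $\mu$ instead has support $[\vartheta_1,\vartheta_2]\subset(0,\infty)$, then (HC) holds and the formula is valid for $\vartheta_1\le G(V)\le\vartheta_2$. This is the case computed, but left outside the theorems, in [4].

3) *Energy.* For $F_\vartheta=N(\vartheta,1)$ with $\vartheta\in\mathbb R$,

$$\mathcal I(G)=\tilde{\mathcal I}(G)=\frac12\int(g-G(V))^2\,dP,\qquad G=gP.$$

Both (HC) and (HP) fail. However, $\mathcal I(G)\le b$ implies $\|G-G(V)P\|\le\sqrt{2b}$. Thus (HB) and (a) hold whenever $m<\infty$, $\mathcal K$ is compact and $\int\varphi\,dP\ne0$.

4) *Nonparametric priors.* Let $\mu$ have full support in the set of all p.m.'s on $[0,1]$, as does a Dirichlet process with a base measure of full support. Then $\Gamma$ consists of the $\gamma_\vartheta$. Each is bounded below by the corresponding function for the Bernoulli law with the same mean. Hence, with $H_2$ denoting binary entropy,

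$$\mathcal I(G)=H_2(G(V))-\int H_2(g)\,dP,\qquad G=gP,\ 0\le g\le1.$$

5) *A criterion belonging to no component.* Give positive prior mass to each

$$F_j=(1-e^{-j})\delta_0+e^{-j}\delta_j,\qquad j=1,2,\dots$$

Condition (HC) holds with $\tau=1$. We have $\psi_j(\tau)\to0$ for $\tau<1$ and $\psi_j(\tau)\to\infty$ for $\tau>1$. So $\Gamma$ contains one further function $\gamma_\infty$, equal to $y$ on $[0,\infty)$ and infinite elsewhere. Its divergence is the total mass of a positive measure.

Take $V=[0,1]$, $P$ uniform, $\varphi(t)=1-\sqrt t$ and $\mathcal K=[6,\infty)$. Use $f=(1+1/j)\varphi$ in (II.1), together with $\psi_j(\tau)\le e^{j(\tau-1)}$. For $G\in S$ and finite $j$, this gives

$$D_{\gamma_j}(G,P)\ge6+\frac6j-e\int_0^1e^{-j\sqrt t}dt\ge6+\frac6j-\frac{2e}{j^2}>6.$$

On the other hand, $D_{\gamma_\infty}$ has minimum $6$ on $S$, attained only at $6\delta_0$. Thus $M=\{6\delta_0\}$, (HI) holds, and $G_n^{Bay}\to6\delta_0$. At this measure the divergences of all the $F_j$, and that of their weak limit, are infinite. The passage to $\Gamma$ is therefore essential.

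### B. Limits of the results

In Examples 6–8, $V=\{-1,1\}$, $P$ is uniform, $\varphi(t)=t$, and $s_n=t_1+\dots+t_n=o(n)$.

6) *MEM need not converge, even under (H3).* Let $\mathcal K=\{1\}$ and $F_\vartheta=N(\vartheta,1)$, and let $\kappa$ be the logarithmic moment generating function of $\mu$. Exponential tilting shows that the exact MEM estimate is

$$G_n^{MEM}=\big(v_nt+\kappa'(v_ns_n)\big)P_n,\qquad v_n+\kappa'(v_ns_n)\,s_n/n=1.$$

Take $\mu$ uniform on $\{-1,1\}$ and $t_i=(-1)^{i+1}$. Then both $tP$ and $(t+\tanh1)P$ are accumulation points. So Theorem III.3 does not extend to all of $\mathcal O$.

7) *Without (a), exact MEM estimates can be unbounded.* In Example 6 take $\mu=N(0,1)$ and $s_n\sim n^{1/3}$. Then $v_n\to1$ and $G_n^{MEM}(V)\to\infty$.

8) *In (HB), boundedness within $S$ is not enough.* Let $\mathcal K=[1,2]$ and $s_n\sim\sqrt n$. With equal probabilities, let the amplitudes be i.i.d. $N(0,1)$, or all equal to one Cauchy variable. On $S$ we have $\mathcal I(gP)=\frac12\int g^2dP$, and (HI) holds. The constraint has exponentially small probability in the first case, and probability of order $n^{-1/2}$ in the second. Hence, given $\nu_n\in S$, $\|\nu_n\|\to\infty$ in probability.

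9) *(HI) cannot be dropped when $\rho_n=0$.* Let $V$ be a point, $\varphi=1$ and $\mathcal K=[0,1]$. With equal probabilities, let the amplitudes be i.i.d. $N(2,1)$, or all equal to one uniform variable on $(-1,0)$. Then (HC) holds and $M=\{0\}$, but the conditional limit of $\nu_n$ is $1$.

## Appendices

### A. Kernels and proof of Lemma II.1

For a p.m. $R$ on $V$, let $\mathcal T(R)$ be the set of Markov kernels $T$ that map $C(V)$ into itself and satisfy $RT=P$. Here $GT$ is defined by $\int f\,d(GT)=\int Tf\,dG$. For $T\in\mathcal T(R)$, Jensen's inequality gives the classical data processing inequalities

$$\int\psi(Tf)\,dR\le\int\psi(f)\,dP,\qquad D_\gamma(GT,P)\le D_\gamma(G,R).\tag{A.1}$$

By (II.4), it follows that

$$\tilde{\mathcal I}(GT)\le\tilde{\mathcal I}(G)\quad\text{for }T\in\mathcal T(P).\tag{A.2}$$

For $0<\epsilon<1$, choose a finite continuous partition of unity $(\chi_j)$ whose members are nonzero and have supports of diameter at most $\epsilon$. Put $p_j=\int\chi_jdP>0$ and

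$$A_\epsilon f=\sum_j\frac{\chi_j}{p_j}\int f\chi_j\,dP.\tag{A.3}$$

Then $A_\epsilon f\to f$ uniformly as $\epsilon\to0$, for each $f\in C(V)$.

If $V$ is infinite, we also fix $h\in C(V)$ with

$$0<\|h\|_\infty\le1,\qquad\int h\,dP=0,\qquad\int h\varphi\,dP=0.$$

Such an $h$ exists because $C(V)$ is infinite dimensional. Since $P$ has full support, $hP\ne0$.

**Lemma A.1:** (i) If p.m.'s $R_n$ tend to $P$, there are $T_n\in\mathcal T(R_n)$ such that $T_nf\to f$ uniformly for each $f\in C(V)$.

(ii) Let $V$ be infinite, let $R$ be a p.m., and let $G\in\mathcal M(V)$. Put $s=\|G-G(V)R\|$. Then some $T\in\mathcal T(R)$ satisfies $GT=(G(V)+sh/4)P$.

*Proof:* (i) For fixed $\epsilon$, the measure $R_nA_\epsilon$ has $P$-density $\sum_j\chi_jp_j^{-1}\int\chi_jdR_n$, which tends uniformly to $1$. So for large $n$, the measure $P-(1-\epsilon)R_nA_\epsilon$ is positive and has mass $\epsilon$. The kernel

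$$T(x,\cdot)=(1-\epsilon)A_\epsilon(x,\cdot)+P-(1-\epsilon)R_nA_\epsilon$$

then belongs to $\mathcal T(R_n)$, and $\|Tf-A_\epsilon f\|_\infty\le2\epsilon\|f\|_\infty$. Let $\epsilon$ tend to $0$ sufficiently slowly with $n$.

(ii) Choose $u\in C(V)$ with $|u|\le1$ and $\int u\,d(G-G(V)R)=s/2$. Take

$$T(x,dt)=\Big[1+\tfrac12\Big(u(x)-\int u\,dR\Big)h(t)\Big]P(dt).\qquad\blacksquare$$

*Proof of Lemma II.1:* (i) Fix $(\gamma_0,G_0)$. If $\gamma_0$ is constant, finite or not, then $D_{\gamma_0}(G_0,P)=\gamma_0(G_0(V))$. Lower semicontinuity at this point follows from (II.2), because $(\gamma,y)\mapsto\gamma(y)$ is l.s.c.

Otherwise $\operatorname{dom}\psi_0$ has an interior point $\tau_0$. Given $r<D_{\gamma_0}(G_0,P)$, choose $f$ with $\int f\,dG_0-\int\psi_0(f)dP>r$. As $P$ has full support, $f$ takes values in the closure of $\operatorname{dom}\psi_0$. Replace $f$ by $(1-\epsilon)f+\epsilon\tau_0$. For small $\epsilon$ the strict inequality persists by convexity, and the range of $f$ is now a compact subset of the interior of $\operatorname{dom}\psi_0$. On this range, $\psi\to\psi_0$ uniformly as $\gamma\to\gamma_0$. Hence $\int f\,dG-\int\psi(f)dP>r$ near $(\gamma_0,G_0)$.

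(ii) Let $\gamma_l\to\gamma$, and let $G\in N$ have $D_\gamma(G,P)<\infty$. Fix $\epsilon$ so small that

$$GA_\epsilon=\sum_jy_j\chi_jP\in N,\qquad y_j=p_j^{-1}\int\chi_j\,dG.$$

Taking $f=\sum_j\tau_j\chi_j$ in (II.1), using convexity of $\psi$ and optimizing over the $\tau_j$, we get $\sum_jp_j\gamma(y_j)\le D_\gamma(G,P)$.

Choose $y_{jl}\to y_j$ with $\gamma_l(y_{jl})\to\gamma(y_j)$. Then $G_l=\sum_jy_{jl}\chi_jP$ lies in $N$ for large $l$. By (II.2) and convexity,

$$\limsup_lD_{\gamma_l}(G_l,P)\le\lim_l\sum_jp_j\gamma_l(y_{jl})\le D_\gamma(G,P).\qquad\blacksquare$$

From now on, $T_n$ denotes the kernels of Lemma A.1(i) for $R_n=P_n$.

### B. Large deviations, proof of Theorem II.2

Let $\mathcal M_n$ be the finite dimensional space of measures $\nu\ll P_n$, and write $D_{\vartheta,n}(\nu)=D_{\gamma_\vartheta}(\nu,P_n)$. By (A.1),

$$\mathcal I(\nu T)\le D_{\vartheta,n}(\nu)\quad\text{for all }\vartheta\text{ and all }T\in\mathcal T(P_n).\tag{B.1}$$

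We use the following form of a standard bound for convex sets, cf. Csiszár [3].

**Lemma B.1:** For convex Borel $B\subset\mathcal M_n$ and $r>0$,

$$\Pr\nolimits_\vartheta(\nu_n\in B)\le\exp\big(-n\inf_BD_{\vartheta,n}\big),\tag{B.2}$$

$$\Pr\nolimits_\vartheta(\nu_n\in B,\ \|\nu_n\|>r)\le2^n\exp\Big(-n\inf_{\nu\in B,\ \|\nu\|>r}D_{\vartheta,n}(\nu)\Big).\tag{B.3}$$

*Proof:* For (B.2), we may assume that $B$ is bounded and has probability $p>0$. The conditional mean $\bar\nu$ of $\nu_n$ given $\nu_n\in B$ lies in $B$, because $B$ is convex and finite dimensional. Jensen's inequality gives

$$\exp\Big(n\int\psi_\vartheta(f)dP_n\Big)=E_\vartheta\exp\Big(n\int f\,d\nu_n\Big)\ge p\exp\Big(n\int f\,d\bar\nu\Big).$$

Optimizing over $f$ proves (B.2). The norm on $\mathcal M_n$ is the maximum of at most $2^n$ linear forms, so (B.3) follows by a union bound. ∎

*Upper bound.* Let $B$ be compact and $r<\inf_B\mathcal I$, and take a ball $B_0\supset B$. Each $G\in B$ has a neighborhood

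$$N=\Big\{H:\max_{i\le l}\Big|\int f_i\,d(H-G)\Big|<2\delta\Big\}$$

on which $\mathcal I>r$. Define $N'$ in the same way, with $\delta$ in place of $2\delta$. For large $n$, every $\nu\in N'\cap B_0$ has $\nu T_n\in N$. By (B.1) and (B.2),

$$\Pr\nolimits_\vartheta(\nu_n\in N'\cap B_0)\le e^{-nr}\quad\text{for all }\vartheta.$$

Integrate over $\vartheta$ and cover $B$ by finitely many sets $N'$.

*Lower bound.* We first treat i.i.d. amplitudes with law $F$, by the usual truncation argument. Write $\psi_F$ and $\gamma_F$ for the associated functions.

Suppose that $F$ has bounded support. For $f\in C(V)^l$, the normalized logarithmic moment generating function of $\int f\,d\nu_n$ tends to $v\mapsto\int\psi_F(\langle v,f\rangle)dP$. This limit is finite and differentiable on $\mathbb R^l$. By the Gärtner–Ellis theorem [6, Theorem 2.3.6], $\int f\,d\nu_n$ satisfies the L.D.P. whose rate function is the conjugate of the limit. At $\int f\,dG$, that conjugate is at most $D_{\gamma_F}(G,P)$. Since basic neighborhoods involve finitely many test functions, for open $N$ we get

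$$\liminf_n\frac1n\log F^{\otimes n}(\nu_n\in N)\ge-\inf_{G\in N}D_{\gamma_F}(G,P).\tag{B.4}$$

For general $F$, let $F^L$ be $F$ conditioned on $[-L,L]$, or $\delta_0$ if that interval is null. The functions $\log\int_{[-L,L]}e^{\tau y}dF(y)$ increase to $\psi_F$, and $F([-L,L])\to1$. Hence $\gamma_{F^L}\to\gamma_F$ in $\mathcal C$. Moreover,

$$F^{\otimes n}\ge F([-L,L])^n\,(F^L)^{\otimes n}.$$

Apply (B.4) to $F^L$ and let $L\to\infty$. Lemma II.1(ii) then gives (B.4) for $F$.

This also proves that $F\mapsto\gamma_F$ is measurable. Indeed, it is continuous on the p.m.'s carried by $[-L,L]$, and $\gamma_F=\lim_L\gamma_{F^L}$.

Finally, let $r>\inf_N\mathcal I$. The set $\{\gamma:\inf_ND_\gamma(\cdot,P)<r\}$ is open and meets $\Gamma$, so it contains $\gamma_\vartheta$ with positive probability. For such $\vartheta$, (B.4) gives $e^{nr}\Pr_\vartheta(\nu_n\in N)\to\infty$. By Fatou's lemma, $e^{nr}\Pr(\nu_n\in N)\to\infty$. ∎

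### C. Proof of Theorem III.1

We first transfer (HB) to the discrete problems. The kernel $T_n$ may cancel large amplitudes of opposite signs at nearby pixels. Lemma A.1(ii) controls this cancellation.

**Lemma C.1:** Under (HB), there are $C_1>0$ and $n_0$ such that, for all $n\ge n_0$, all $\vartheta$ and all $\nu\in\mathcal M_n$,

$$D_{\vartheta,n}(\nu)\le b\quad\Longrightarrow\quad\|\nu\|\le C_1(1+d(\nu)).$$

*Proof:* By (B.1), the estimate in (HB) applies to $\nu T$ for every $T\in\mathcal T(P_n)$. With $\eta_n=\sup_V|T_n\varphi-\varphi|\to0$, it gives

$$\|\nu T_n\|\le C(1+d(\nu)+\eta_n\|\nu\|).\tag{C.1}$$

It suffices to prove $\|\nu\|\le C'(1+\|\nu T_n\|)$ for large $n$, with $C'$ independent of $n,\vartheta,\nu$. The last term of (C.1) can then be absorbed.

If $V$ is finite, the required bound holds because the matrices $T_n$ tend to the identity.

If $V$ is infinite, put $s=\|\nu-\nu(V)P_n\|$ and apply (HB) to $(\nu(V)+sh/4)P$. The moment vector of this measure is $\nu(V)\int\varphi\,dP$. Since $hP\ne0$, we obtain $s\le C''(1+|\nu(V)|)$. Now use $\|\nu\|\le s+|\nu(V)|$ and $|\nu(V)|=|\nu T_n(V)|\le\|\nu T_n\|$. ∎

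The set $S\cap\{\mathcal I\le b\}$ is nonempty and compact. Hence so is $M$.

For each $\rho>0$, the set $\{d<\rho\}$ is open and contains $S$. Theorem II.2 and a diagonal choice therefore give positive $\rho_n^0\to0$ such that

$$\liminf_n\frac1n\log\Pr(\nu_n\in S_n)\ge-m\tag{C.2}$$

whenever $\rho_n\ge\rho_n^0$. Under (HI), Theorem II.2 gives (C.2) also for $\rho_n=0$. In what follows, $n\ge n_0$ and $\rho_n\le1$.

*Proof of (i):* Fix $b'\in(m,b)$ and put $r_0=2C_1$. Choose $r\ge r_0$ with

$$\frac{(b-b')r}{2r_0}\ge b'+\log2.$$

We claim that, for every $\vartheta$,

$$\Pr\nolimits_\vartheta(\nu_n\in S_n,\ \|\nu_n\|>r)\le e^{-nb'}.\tag{C.3}$$

If $D_{\vartheta,n}\ge b'$ on $S_n\cap\mathcal M_n$, this follows from (B.2). Otherwise, choose $\nu^0\in S_n\cap\mathcal M_n$ with $D_{\vartheta,n}(\nu^0)<b'$.

Let $\nu\in S_n\cap\mathcal M_n$ have $\|\nu\|>r$ and $x=D_{\vartheta,n}(\nu)<\infty$. Lemma C.1 shows that $x>b$. For $\lambda=(b-b')/x$, the measure $(1-\lambda)\nu^0+\lambda\nu$ lies in $S_n$ and has divergence at most $b$. By Lemma C.1, both it and $\nu^0$ have norm at most $r_0$. Hence $\lambda\|\nu\|\le2r_0$, which gives $x\ge b'+\log2$. Now (B.3) proves (C.3).

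Let $O\supset M$ be open, and put

$$B_\rho=\{G:\|G\|\le r,\ d(G)\le\rho\}\setminus O.$$

The compact sets $B_\rho\cap\{\mathcal I\le m+\rho\}$ decrease to the empty set as $\rho\downarrow0$, so one of them is empty. For that $\rho$, Theorem II.2 gives

$$\limsup_n\frac1n\log\Pr(\nu_n\in B_\rho)\le-m-\rho.$$

Since $\rho_n\le\rho$ eventually, this bound, (C.3) and (C.2) prove (III.1).

*Proof of (ii):* We show that, after increasing $r$ if necessary,

$$E\big[\|\nu_n\|\,1_{\{\|\nu_n\|>r\}}\ \big|\ \nu_n\in S_n\big]\to0.\tag{C.4}$$

This is immediate in the bounded case. Suppose that $E|Y_1|<\infty$, and let $a_\vartheta$ be the mean of $F_\vartheta$. Then $a_\vartheta$ is $\mu$-integrable, and $D_{\vartheta,n}(a_\vartheta P_n)=0$.

Let $\nu\in S_n\cap\mathcal M_n$ have $x=D_{\vartheta,n}(\nu)<\infty$, and put $\lambda=\min(1,b/x)$. Lemma C.1 applies to $(1-\lambda)a_\vartheta P_n+\lambda\nu$, at which $d$ is at most $d(a_\vartheta P_n)+1$. It gives

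$$\lambda\|\nu\|\le L_\vartheta:=C_2(1+|a_\vartheta|),$$

with $C_2$ independent of $n,\vartheta,\nu$. Thus, for $u\ge1$, $\|\nu\|>uL_\vartheta$ implies $x>bu$. By (B.3),

$$\Pr\nolimits_\vartheta(\nu_n\in S_n,\ \|\nu_n\|>uL_\vartheta)\le2^ne^{-nbu}.$$

Put $u_0=1+(\log2)/b$. Combining the last bound with (C.3), we obtain

$$E_\vartheta\big[\|\nu_n\|\,1_{\{\nu_n\in S_n,\ \|\nu_n\|>r\}}\big]\le u_0L_\vartheta e^{-nb'}+L_\vartheta\int_{u_0}^\infty2^ne^{-nbu}du\le(u_0+1/b)L_\vartheta e^{-nb'}.$$

Integration over $\vartheta$ and (C.2) prove (C.4).

It follows that $G_n^{Bay}$ exists and is bounded for large $n$. For $f\in C(V)$, apply (i) to $O=\{G:\int f\,dG<\max_{H\in M}\int f\,dH+\epsilon\}$. Together with (C.4), this gives

$$\limsup_n\int f\,dG_n^{Bay}\le\max_{H\in M}\int f\,dH.$$

By the separation theorem, every accumulation point lies in the closed convex hull of $M$. ∎

### D. Proofs of Theorems III.2 and III.3

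#### D.1. Three lemmas

Let $T\in\mathcal T(P_n)$ and $f\in C(V)$. The variational inequality for I-divergence, (A.1) and (II.4) give

$$n\int Tf\,dG(Q)\le D(Q\|F_n)+\log\int_\Theta\exp\Big(n\int\psi_\vartheta(Tf)dP_n\Big)d\mu\le D(Q\|F_n)+n\Lambda(f).$$

Therefore

$$\tilde{\mathcal I}(G(Q)T)\le\frac1nD(Q\|F_n)\quad\text{for all }T\in\mathcal T(P_n).\tag{D.1}$$

The first two lemmas supply a matching upper bound. They use the known connection between large deviations and variational convergence of relative entropies; see Mariani [12].

**Lemma D.1:** Assume (HQ). Let $G\in S$, let $\tilde{\mathcal I}(G)<r$, and let $N$ be a neighborhood of $G$. There are $\delta>0$ and $G^0,\dots,G^k\in N$, with $\tilde{\mathcal I}(G^i)<r$, such that the following holds. If $|c^i-\int\varphi\,dG^i|<\delta$ for all $i$, then the interior of the convex hull of $c^0,\dots,c^k$ meets $\mathcal K$.

*Proof:* By (HQ), there are $H^0,\dots,H^k$ with finite $\tilde{\mathcal I}$ whose moment vectors span a simplex with some $c\in\mathcal K$ in its interior. Take $G^i=(1-\lambda)G+\lambda H^i$, with $\lambda>0$ small. Their moment vectors span a simplex whose interior contains $(1-\lambda)\int\varphi\,dG+\lambda c\in\mathcal K$. This remains true under small changes of the vertices. ∎

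**Lemma D.2:** Under the assumptions of Lemma D.1, for all large $n$ there is $Q$ with $G(Q)\in N\cap S$ and $D(Q\|F_n)\le nr$.

*Proof:* Define

$$J(H)=\sup_{U}\ \limsup_n\ \inf\Big\{\frac1nD(Q\|F_n):G(Q)\in U\Big\},$$

where $U$ ranges over the convex open neighborhoods of $H$. The function $J$ is l.s.c. by its definition. It is convex because $G(Q)$ is affine and $D(Q\|F_n)$ is convex in $Q$.

If $\Pr(\nu_n\in U)>0$, let $Q$ be $F_n$ conditioned on the intersection of $\{\nu_n\in U\}$ with a cube retaining at least half of that probability. Then

$$G(Q)\in U,\qquad D(Q\|F_n)\le\log2-\log\Pr(\nu_n\in U).$$

Theorem II.2 gives $J\le\mathcal I$, and hence $J\le\tilde{\mathcal I}$.

We may assume that $N$ is convex and open. Take $G^i$ and $\delta$ from Lemma D.1. Since $J(G^i)<r$, for large $n$ there are $Q^i$ with

$$D(Q^i\|F_n)\le nr,\qquad G(Q^i)\in N,\qquad\Big|\int\varphi\,d(G(Q^i)-G^i)\Big|<\delta.$$

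By Lemma D.1, some mixture of the $Q^i$ has the required properties. ∎

The third lemma is a recession argument. It is related in spirit to the "collapse to the mean" of law-invariant convex functionals [11].

**Lemma D.3:** Suppose that $\tilde m<\infty$ and that $\tilde M$ is nonempty and bounded. Let $R_j\to P$ be p.m.'s, and let $G_j$ be measures such that, for some $b<\infty$ and $\epsilon_j\to0$,

$$d(G_j)\le\epsilon_j\|G_j\|,\qquad\tilde{\mathcal I}(G_jT)\le b\quad\text{for all }T\in\mathcal T(R_j).$$

Then $(G_j)$ is bounded.

*Proof:* Otherwise, along a subsequence, $z_j=\|G_j\|\to\infty$ and $G_j/z_j\to H$. Fix $G^*\in\tilde M$. If $\tilde{\mathcal I}(G_j')\le b$ and $G_j'/z_j\to H'$, then

$$\tilde{\mathcal I}(G^*+\lambda H')\le\tilde m\quad\text{for all }\lambda>0.\tag{D.2}$$

Indeed, $G^*+\lambda H'$ is the limit of the convex combinations $(1-\lambda/z_j)G^*+(\lambda/z_j)G_j'$.

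The kernels of Lemma A.1(i) give (D.2) with $H'=H$. Convexity and continuity of $d$, with $d(G_j)/z_j\to0$, similarly give $d(G^*+\lambda H)=0$. Thus $G^*+\lambda H\in\tilde M$ for all $\lambda>0$, which forces $H=0$. If $V$ is finite this is a contradiction, since then $\|H\|=1$.

If $V$ is infinite, $H=0$ implies $G_j(V)/z_j\to0$, and hence $\|G_j-G_j(V)R_j\|/z_j\to1$. The kernels of Lemma A.1(ii) now give (D.2) with $H'=hP/4$. This measure is nonzero and has zero moment vector. So $\tilde M$ contains a half-line, again a contradiction. ∎

#### D.2. Proof of Theorem III.2

By (HQ), $\tilde m<\infty$. Lemma D.2 gives $\limsup\Delta_n/n\le\tilde m$. In particular, MEM sequences exist.

Suppose that a subsequence of an MEM sequence tends to $G$. That subsequence is bounded, so $G_nT_n\to G$ along it. By (D.1), along the subsequence,

$$\tilde m\le\tilde{\mathcal I}(G)\le\liminf\Delta_n/n\le\tilde m.\tag{D.3}$$

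Thus $G\in\tilde M$.

Condition (a) implies (b) by (D.1) and Lemma D.3, applied with $R_n=P_n$.

Conversely, assume (b). Applying (D.3) within an arbitrary subsequence shows that $\tilde M\ne\emptyset$ and $\Delta_n/n\to\tilde m$. Let $N_j$ be any open sets that meet $\tilde M$. Apply Lemma D.2 with $N=N_j$ and $r=\tilde m+1/j$, and let $j=j(n)$ tend to infinity slowly enough. This produces an MEM sequence with $G_n\in N_{j(n)}$.

If $\tilde M$ were unbounded, the open sets $N_j=\{G:\|G\|>j\}$ would give a sequence contradicting (b). So (a) holds.

Finally, let $G\in\tilde M$. Take a dense sequence $(f_i)$ in $C(V)$ and put

$$N_j=\Big\{H:\max_{i\le j}\Big|\int f_i\,d(H-G)\Big|<1/j\Big\}.$$

The resulting MEM sequence is bounded by (b), and hence converges to $G$. ∎

#### D.3. Proof of Theorem III.3

We use a Baire category argument of the type in Fort [8]. Dependence on $\varphi$ is shown by a subscript.

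*Stability.* Let $\varphi_j\to\varphi\in\mathcal O$. By Lemma D.1, (HQ) holds for $\varphi_j$ when $j$ is large, and $\limsup\tilde m_{\varphi_j}\le\tilde m_\varphi$.

For $G\in S_{\varphi_j}$ we have $d_\varphi(G)\le\|\varphi_j-\varphi\|_\infty\|G\|$. Apply Lemma D.3 with $R_j=P$, using (A.2). It shows that, for large $j$, the nonempty closed sets

$$S_{\varphi_j}\cap\{\tilde{\mathcal I}\le\tilde m_\varphi+1\}$$

lie in a common ball. Hence $\tilde M_{\varphi_j}$ is nonempty and compact. By lower semicontinuity, any sequence $G_j\in\tilde M_{\varphi_j}$ accumulates in $\tilde M_\varphi$, and $\tilde m_{\varphi_j}\to\tilde m_\varphi$.

Thus $\mathcal O$ is open, and for each $f\in C(V)$ the real function

$$\sigma_f(\varphi)=\max_{G\in\tilde M_\varphi}\int f\,dG$$

is upper semicontinuous on $\mathcal O$. The continuity points of such a function on a Baire space form a dense $G_\delta$ set.

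Let $\mathcal F$ be a countable dense subset of $C(V)$ with $\mathcal F=-\mathcal F$. It suffices to prove that $\tilde M_\varphi$ is a singleton whenever all $\sigma_f$, $f\in\mathcal F$, are continuous at $\varphi$.

*Perturbation.* Suppose that the convex set $\tilde M_\varphi$ is not a singleton. Then there are $f\in\mathcal F$ and $G^0\in\tilde M_\varphi$ with

$$0<a_0:=\int f\,dG^0<\sigma_f(\varphi).\tag{D.4}$$

Since $\inf\tilde{\mathcal I}=0<\tilde m_\varphi$, we can choose $w\in\mathbb R^k$ such that the convex function

$$q(x)=\inf\Big\{\tilde{\mathcal I}(G):\int\varphi\,dG\in\mathcal K+xw\Big\}$$

satisfies $q(-1)<q(0)=\tilde m_\varphi$. By (HQ), $q$ is finite near $0$. Its right derivative $p$ at $0$ is therefore finite and positive, and $q(x)\ge\tilde m_\varphi+px$ for all $x$.

Put $\varphi_s=\varphi-sfw$, which lies in $\mathcal O$ for small $s>0$. A measure $G$ belongs to $S_{\varphi_s}$ exactly when $\int\varphi\,dG\in\mathcal K+s(\int f\,dG)w$. Applying the lower bound for $q$ to the elements of $\tilde M_{\varphi_s}$, we obtain

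$$\tilde m_{\varphi_s}\ge\tilde m_\varphi+ps\,\sigma_f(\varphi_s).\tag{D.5}$$

Given $\delta>0$, choose $x>0$ and $G^1$ with

$$\int\varphi\,dG^1\in\mathcal K+xw,\qquad\tilde{\mathcal I}(G^1)\le\tilde m_\varphi+(p+\delta)x.$$

Put $a_1=\int f\,dG^1$ and $\lambda=sa_0/(x-s(a_1-a_0))$. For small $s$, we have $0<\lambda<1$ and

$$\lambda x=s\big((1-\lambda)a_0+\lambda a_1\big).$$

So $(1-\lambda)G^0+\lambda G^1\in S_{\varphi_s}$, and

$$\tilde m_{\varphi_s}\le\tilde m_\varphi+(p+\delta)\lambda x.$$

Since $\lambda x/s\to a_0$, comparison with (D.5) gives

$$\limsup_{s\downarrow0}\sigma_f(\varphi_s)\le(1+\delta/p)\,a_0.$$

For small $\delta$, this contradicts (D.4) and the continuity of $\sigma_f$ at $\varphi$. Hence $\tilde M_\varphi$ is a singleton, and convergence follows from Theorem III.2. The functions $\sigma_f$ do not depend on the pixels, so neither does the dense $G_\delta$ set. ∎
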